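# Convergence of linear generative models at every spectrum and sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two generative models trained on disjoint data sets can turn the same noise into nearly the same sample. Maillard and Goldt computed the overlap $q$ between such samples for linear models, assuming Gaussian data, an identity covariance with one spike, and a sample size $n$ proportional to the dimension $d$. Does an exact theory survive without these assumptions? Here we prove one formula for $q$ that holds for every covariance, dimension and regularisation, under a fourth-moment condition on the data. Unless four directions carry almost all the variance, its error has the optimal order $n^{-1/2}$, and it gives $1-\mathbb Eq$ with vanishing relative error whenever this quantity is much larger than $1/n$. We deduce exact learning curves for power-law spectra. For the $1/k$ spectrum of scale-invariant images, $q\simeq\min(1,\log n/\log d)$. We also show that the distance which convergence measures in general is the Wasserstein distance, and that convergence can precede latent recovery by an unbounded factor in sample size.

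## 1 Introduction

A generative model that fits its training set perfectly may do no more than copy it, so its training loss says little about what it has learnt. Kadkhodaie, Guth, Simoncelli and Mallat [1] proposed another diagnostic: train two models on disjoint data, feed them the same noise, and compare the outputs. With enough images, the outputs of two diffusion models become almost identical.

Maillard and Goldt [2] (MG) solved a linear version of this experiment. For Gaussian data with covariance $I+\beta uu^\top$, fixed $\beta$, regularisation $\sigma^2$ and $n/d\to\gamma$, they showed that the overlap between the outputs tends to

$$q_{\rm MG}=\frac{\big(\mathbb E_\gamma\sqrt{\lambda+\sigma^2}\big)^2}{1+\sigma^2},\tag{1}$$

where $\mathbb E_\gamma$ is the Marchenko–Pastur average. They concluded that convergence needs $n\asymp d$ samples, ignores the spike, and controls the Kullback–Leibler divergence. For power-law spectra they evaluated $q$ numerically, and they left non-Gaussian data open. What replaces (1) for such data, and which of the three conclusions remain true?

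The closest other work is by Wang, Zavatone-Veth and Pehlevan [3]. They derive deterministic equivalents for the mean and variance of the linear sampling map, for general covariances in the proportional limit. At $\sigma=0$, the coefficients $s_k$ below are those of their eq. (8). Latourelle-Vigeant et al. [4] characterise the samples of lazily trained diffusion models, also for $n\asymp d$. Beyond the proportional limit, Cheng and Montanari [5] and Misiakiewicz and Saeed [6] give dimension-free equivalents for ridge regression; see also Louart [7] for resolvents under conditions on quadratic forms. The square root that defines a linear generator involves all ridge parameters at once, including arbitrarily small ones. We adapt the sample-by-sample interpolation of [5] so that its error can be integrated over this whole range.

Here we determine $q$ without any scaling relation between $n$, $d$ and the spectrum (Section 2). We identify the statistical distance that it measures (Section 3), and we compute the learning curves of the power-law model of MG (Section 4). All proofs are in the supplement.

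## 2 Convergence and memorisation for arbitrary spectra

Let $x\in\mathbb R^d$ have second moment $\Sigma=\mathbb E\,xx^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. We work in an eigenbasis of $\Sigma$. We assume that $y=\Sigma^{-1/2}x$ satisfies, for some $\tau\ge1$,

$$\operatorname{Var}(y^\top Ay)\le\tau\|A\|_F^2\quad\text{for every matrix }A.\tag{A}$$

Conditions of this type go back to Bai and Zhou [8]. Condition (A) holds with $\tau=2$ for Gaussian data and for the two-cluster mixture mentioned in [2]. It also holds if $y$ has independent centred coordinates with bounded fourth moments, or satisfies a Poincaré inequality. The constants $C,c>0$ depend only on $\tau$ unless stated otherwise.

Given $n\ge2$ independent samples and $\sigma\ge0$, the model maps a latent $z\sim\mathsf N(0,I_d)$ to $Sz$, where

$$S=(\hat\Sigma+\sigma^2I)^{1/2},\qquad\hat\Sigma=\frac1n\sum_{\mu=1}^nx_\mu x_\mu^\top.$$

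Let $S'$ come from an independent data set. The convergence overlap of MG is the random variable

$$q=\mathbb E_z\frac{|\langle Sz,S'z\rangle|}{|Sz|\,|S'z|},$$

with $0/0=0$. An unadorned $\mathbb E$ averages over all the randomness. We write

$$\Sigma_\sigma=\Sigma+\sigma^2I,\qquad\ell_k=\lambda_k+\sigma^2,\qquad T=\operatorname{Tr}\Sigma_\sigma,\qquad\omega=\frac{T}{\sum_{k\ge5}\ell_k}\in[1,\infty].$$

The ratio $\omega$ is large only when four directions carry almost all the variance.

### 2.1 One formula describes convergence in every regime

Let $\mathrm{df}(t)=\sum_k\lambda_k/(\lambda_k+t)$. For $t>0$, let $\kappa(t)>t$ be the unique solution of $t/\kappa+\mathrm{df}(\kappa)/n=1$. Define

$$s_k=\sigma+\frac1\pi\int_{\sigma^2}^\infty\frac{\lambda_k}{\lambda_k+\kappa(t)}\,\frac{\sqrt{t-\sigma^2}}{t}\,dt,\qquad q_\star=\mathbb E_z\frac{\sum_ks_k^2z_k^2}{\sum_k\ell_kz_k^2}.\tag{2}$$

**Theorem 1.** *Assume (A). For every $\Sigma$, $d$, $n\ge2$ and $\sigma\ge0$:*

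*(i) $\mathbb E|q-q_\star|\le Cn^{-1/6}$.*

*(ii) If $d\ge5$, then*

$$\mathbb E(q-q_\star)^2\le\frac{C\omega^2}{n},\qquad|\mathbb Eq-q_\star|\le C\omega\sqrt{\frac{1-q_\star}{n}}+\frac{C\omega^2}{n}.$$

*(iii) No deterministic formula has a smaller mean-square error in general. For every large $n$ there is a Gaussian spiked model with $\omega\le3$ and $\operatorname{Var}q\ge c/n$.*

Part (i) is uniform over all spectra, dimensions and regularisations. In particular, it shows that $q$ depends asymptotically on the data only through their spectrum. For bounded $\omega$, part (ii) gives

$$\frac{1-\mathbb Eq}{1-q_\star}\to1\quad\text{whenever}\quad n(1-q_\star)\to\infty.\tag{3}$$

This relative precision is needed for decaying spectra, where a limit with an additive $o(1)$ error would say only that $q\to1$.

### 2.2 A spike matters once it carries a finite fraction of the variance

**Corollary 2.** *Assume (A) with fixed $\tau$ and $\sigma$, and let $\Sigma=I+\beta uu^\top$ with $|u|=1$. If $n/d\to\gamma\in(0,\infty)$ and $\beta/d\to b\in[0,\infty)$ as $d\to\infty$, then, in $L^1$,*

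$$q\to1-(1-q_{\rm MG})\,\mathbb E\frac{1+\sigma^2}{1+\sigma^2+bg^2},\qquad g\sim\mathsf N(0,1).$$

So (1) extends to non-Gaussian data and to all $\beta=o(d)$, and it fails when $\beta\asymp d$.

### 2.3 The rank of a typical mode sets the sample complexity

Without regularisation, the implicit equation for $\kappa$ can be eliminated. Let $\Theta$ have density $\frac2\pi\sqrt v\,(1+v)^{-2}$ on $(0,\infty)$.

**Corollary 3.** *If $\sigma=0$, then $s_k=r_k\sqrt{\lambda_k}$, where*

$$r_k=\mathbb E\sqrt{\big(1-\mathrm{df}(\lambda_k\Theta)/n\big)_+}\,.\tag{4}$$

*Moreover,*

$$\frac{\mathcal R}{12}\le1-q_\star\le12\,\omega\,\mathcal R,\qquad\mathcal R=\frac{\sum_k\lambda_k\min(1,k/n)}{\sum_k\lambda_k}.$$

*Hence, for bounded $\tau$ and $\omega$ and $n\to\infty$, we have $q\to1$ in probability if and only if $\mathcal R\to0$.*

To interpret this, draw a mode $k$ with probability proportional to its variance. The two models converge exactly when $k\ll n$ with high probability.

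### 2.4 Memorisation can be computed in the joint limit

MG measure memorisation by

$$m=\mathbb E_z\max_\mu\frac{|\langle x_\mu,Sz\rangle|}{|x_\mu|\,|Sz|},$$

and evaluate it by letting $d\to\infty$ before $n\to\infty$. For Gaussian data the order of limits can be removed.

**Proposition 4.** *Let $x\sim\mathsf N(0,\Sigma)$ and $n\to\infty$, with $\operatorname{Tr}\Sigma/(\lambda_1\log n)\to\infty$ and $T/\operatorname{Tr}\Sigma$ bounded. Then*

$$\mathbb Em\sim\sqrt{\frac{2\log n}{T\operatorname{Tr}\Sigma}}\;\mathbb E\sqrt{\Phi(z)},\qquad\Phi(z)=\sum_k\lambda_k\Big(\ell_k+\frac{\operatorname{Tr}\Sigma}{n}\Big)z_k^2.$$

In the spiked model with fixed $\beta,\sigma$ and $\log n=o(d)$, this reads

$$(\mathbb Em)^2\sim2\log n\left[\frac1{n(1+\sigma^2)}+\frac1d\right].$$

The first term is the result of MG. The second is the chance-level overlap that they point out in a footnote.

## 3 Convergence measures a Wasserstein distance

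Agreement between two models concerns their variance, so one might worry that both make the same mistake. For linear models the identity $\mathbb ES^2=\Sigma_\sigma$ excludes this at the level of second moments. Define

$$\bar q=\frac{\mathbb E\langle Sz,S'z\rangle}{\mathbb E|Sz|^2},\qquad\mathcal W=\frac1T\,\mathbb E\,W_2^2\big(\mathsf N(0,S^2),\mathsf N(0,\Sigma_\sigma)\big).$$

For Gaussian data, $\mathcal W$ compares the model with the regularised true distribution. For other data, it compares the model with the Gaussian that has the same regularised second moments.

**Theorem 5.** *(i) For every data distribution with finite second moments, and all $n,d,\sigma$,*

$$\tfrac12(1-\bar q)\le\mathcal W\le2(1-\bar q).$$

*Both constants are optimal.*

*(ii) Under (A), and for $d\ge5$,*

$$\frac{\mathcal W}{12}-\frac{C\omega^2}{n}\le1-\mathbb Eq\le6\omega\mathcal W+\frac{C\omega}{n}.$$

Part (i) is a short consequence of classical matrix inequalities [9, 10]. Its constants do not deteriorate as $\sigma\to0$.

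The link between $q$ and the Kullback–Leibler divergence does not extend in the same way. Take Gaussian data with $\sigma=0$ and $n=2d$. By linear invariance, the divergence per dimension is the same for every $\Sigma$, and the lower bound of MG at $\Sigma=I$ keeps it away from zero. Yet $q\to1$ for each power law below with $a\ge1$.

## 4 Learning curves for power-law spectra

The power-law model of MG has covariance

$$\Sigma=F^\top D_\alpha(I+\beta uu^\top)D_\alpha F,\qquad D_\alpha=\operatorname{diag}(k^{-\alpha})_{k\le d},\tag{5}$$

with $F$ orthogonal, $|u|=1$, and fixed $\alpha>0$, $\beta\ge0$. We take $\sigma=0$, so the normalisation of $\Sigma$ does not affect $q$. Put $a=2\alpha$ and $\mathcal J=\mathbb E[1/z^\top\Sigma z]$. In this section, constants may depend on $\alpha,\beta,\tau$, but not on $F$ or $u$.

### 4.1 Convergence changes character at two exponents

**Theorem 6.** *Assume (A) and (5), and let $n,d\to\infty$.*

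*(a) If $a<1$, then $1-\mathbb Eq\asymp\min(1,d/n)$.*

*(b) If $a=1$, then*

$$\mathbb Eq=\min\Big(1,\frac{\log n}{\log d}\Big)+O\Big(\frac{\log\log d}{\log d}+\frac1{\sqrt n}\Big).$$

*(c) If $1<a<2$ and $d/n\to\infty$, then $1-\mathbb Eq\sim c_a\,\mathcal J\,n^{1-a}$, where*

$$c_a=\int_0^\infty\frac{1-r(v)^2}{v^a}\,dv,\qquad r(v)=\mathbb E\sqrt{\Big(1-\frac{\pi/a}{\sin(\pi/a)}\,v\,\Theta^{-1/a}\Big)_+}\,.$$

*(d) If $a=2$ and $d\ge n$, then $1-\mathbb Eq\sim\mathcal J\,(\log n)/n$.*

*(e) If $a>2$, then $1-\mathbb Eq=O(1/n)$.*

For $a>1$ we have $\mathcal J\asymp1$, so these rates do not depend on the dimension. Case (b) describes scale-invariant images [11], since a power spectrum $|f|^{-2}$ in two dimensions gives $\lambda_k\propto1/k$. There, $\sqrt d$ samples already give an overlap close to one half.

### 4.2 Convergence can precede latent recovery by an unbounded factor

In the spiked model with fixed $\beta>0$, convergence and recovery of $u$ both occur at $n\asymp d$. In model (5), a standard information bound shows that recovery still needs order $d$ samples.

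**Proposition 7.** *Let the data be Gaussian with covariance (5), with $u$ uniform on the sphere. Any unit vector $\hat u$ computed from both data sets, with $F,\alpha,\beta$ known, satisfies $\mathbb E\langle u,\hat u\rangle^2\le(4n\beta+2)/d$.*

Take $a>1$ and $1\ll n\ll d$, or $a=1$ and $n\sim d/\log d$. Then $q\to1$ and $\mathcal W\to0$, while every estimator is asymptotically orthogonal to the latent.

## 5 Discussion: what convergence certifies

Convergence certifies that the modes carrying most of the variance have been learnt. When the spectrum is flat, these are almost all the modes. This is why MG find the scale $n\asymp d$ and a link with the Kullback–Leibler divergence, which gives every mode the same weight. When the spectrum decays, a vanishing fraction of the modes can carry nearly all the variance. Convergence then arrives much earlier, and the warning of MG against reading it as latent recovery becomes stronger.

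## 6 Concluding perspectives

Our results concern linear generators, and three questions remain open even there. We do not know whether $\omega$ can be removed from Theorem 1(ii). For $a>2$ we obtain an upper bound but no leading constant. Finally, some hypothesis like (A) is needed: setting each Gaussian sample to zero with probability one half keeps the kurtosis of every projection bounded, but effectively halves $n$. It would be useful to have a formula for such scale mixtures.

## References

1. Z. Kadkhodaie, F. Guth, E. Simoncelli, S. Mallat. Generalization in diffusion models arises from geometry-adaptive harmonic representations. ICLR (2024).
2. A. Maillard, S. Goldt. Memorisation, convergence and generalisation in generative models. arXiv:2605.21402.
3. B. Wang, J. Zavatone-Veth, C. Pehlevan. A random matrix theory perspective on the consistency of diffusion models. arXiv:2602.02908.
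4. H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.
5. C. Cheng, A. Montanari. Dimension free ridge regression. arXiv:2210.08571.
6. T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
7. C. Louart. Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644.
8. Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. Statist. Sinica 18 (2008).
9. H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. Commun. Math. Phys. 81 (1981).
10. R. Bhatia, T. Jain, Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. Expo. Math. 37 (2019).
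11. D. Ruderman. The statistics of natural images. Network 5 (1994).
12. R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Relat. Fields 166 (2016).
13. V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN (2015).

---

# SUPPLEMENTAL MATERIAL

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the trace norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Scalars added to matrices stand for multiples of $I$. Condition (A) implies

$$\mathbb E\langle v,x\rangle^4\le(1+\tau)(v^\top\Sigma v)^2.$$

## A The square root of the sample covariance

Let $\nu(dt)=\frac{\sqrt{t-\sigma^2}}{\pi t}\mathbf 1_{t>\sigma^2}\,dt$, so that $\nu(dt)\le dt/(\pi\sqrt t)$. The formula $\sqrt v=\frac1\pi\int_0^\infty\frac v{v+t}\frac{dt}{\sqrt t}$ gives

$$\sqrt{v+\sigma^2}=\sigma+\int\frac v{v+t}\,\nu(dt).$$

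In particular $s_k^2\le\ell_k$. With $S_\star=\operatorname{diag}(s_k)$, we obtain

$$S-S_\star=\int(P_t-P_t^\star)\,\nu(dt),\qquad P_t=\hat\Sigma(\hat\Sigma+t)^{-1},\quad P_t^\star=\Sigma(\Sigma+\kappa(t))^{-1}.\tag{A.1}$$

Put $M=\mathbb ES$ and $V_\star=\sum_k(\ell_k-s_k^2)$. This section proves the following estimate.

**Proposition A.1.** *Under (A), for every deterministic matrix $A$,*

$$\|\operatorname{Tr}A(S-S_\star)\|_2\le C\|A\|_F\sqrt{\frac{\operatorname{Tr}\Sigma}{n}},\qquad\|M-S_\star\|_F\le C\Big(\sqrt{\frac{V_\star}{n}}+\frac{\sqrt{\lambda_1}}{n}\Big).$$

### A.1 A lower-tail event

Write $\hat\Sigma_k=\frac1n\sum_{\mu\le k}x_\mu x_\mu^\top$ and $n_1=\lceil n/2\rceil$. For a small constant $c_0=c_0(\tau)\le1/2$, set

$$t_0=\inf\{t>0:\mathrm{df}(t)\le c_0n\}\le\frac{\operatorname{Tr}\Sigma}{c_0n}.$$

The next lemma is a standard lower-tail bound, in the spirit of [12, 13].

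**Lemma A.2.** *The event $\mathcal G=\{\hat\Sigma_{n_1}+t_0\succeq\frac14(\Sigma+t_0)\}$ has probability at least $1-e^{-cn}$.*

*Proof.* The vector $\tilde x=(\Sigma+t_0)^{-1/2}x$ has second moment $B\preceq I$, with $\operatorname{Tr}B\le c_0n$. Let $\psi(s)=\min(s^2,R^2)$ with $R^2=8(1+\tau)$. Since $s^2-\psi(s)\le s^4/R^2$, every unit vector $v$ satisfies $\mathbb E\psi(\langle v,\tilde x\rangle)\ge v^\top Bv-\frac18$.

The function $\psi$ is $2R$-Lipschitz. Symmetrisation and contraction give, for $c_0$ small enough,

$$\mathbb E\sup_{|v|=1}\Big[\mathbb E\psi(\langle v,\tilde x\rangle)-\frac1{n_1}\sum_{\mu\le n_1}\psi(\langle v,\tilde x_\mu\rangle)\Big]\le4R\sqrt{\frac{\operatorname{Tr}B}{n_1}}\le\frac18.$$

By the bounded differences inequality, the supremum is at most $3/8$ with probability at least $1-e^{-cn}$. In that case $\frac1{n_1}\sum_{\mu\le n_1}\tilde x_\mu\tilde x_\mu^\top\succeq B-\frac12$, which means $\frac n{n_1}\hat\Sigma_{n_1}+t_0\succeq\frac12(\Sigma+t_0)$. Finally, $n/n_1\le2$. ∎

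### A.2 Resolvents at every ridge parameter

**Lemma A.3.** *Let $\|A\|_F\le1$ and $X_t=\operatorname{Tr}A(P_t-P_t^\star)$. Put $b_t=\lambda_1/(\lambda_1+t)$ and $f_t=\sqrt{\mathrm{df}(t)}$.*

*(a) If $t\ge t_0$ and $t>0$, then $\|X_t\|_2\le Cb_t/\sqrt n$ and $|\mathbb EX_t|\le Cb_tf_t/n$.*

*(b) If $0<t<t_0$, then $\|X_t\|_2\le CL_t$, where $L_t=1+\log(t_0/t)$.*

*Proof.* We may take $A$ symmetric.

**The interpolation.** As in [5], we exchange a multiple of $\Sigma$ for the samples, one at a time. Put $\theta=t/\kappa(t)=1-\mathrm{df}(\kappa(t))/n$ and $N=n/\theta\ge n$. For $0\le k\le n$, write $j=n-k$ and

$$G_k=\Big(t+\hat\Sigma_k+\frac jN\Sigma\Big)^{-1},\qquad\varepsilon_k=\theta+\frac{\operatorname{Tr}\Sigma G_k}{N}-1.$$

Then $tG_0=I-P_t^\star$, $tG_n=I-P_t$ and $\varepsilon_0=0$.

The cost of stopping at step $k$ is

$$\|tG_n-tG_k\|_*\le j+\frac jN\operatorname{Tr}\Sigma G_k\le\min\{j(2+\varepsilon_k),\,2n\}.\tag{A.2}$$

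To see this, note that $G_n$ and $G_k$ both lie below $R_k=(t+\hat\Sigma_k)^{-1}$. The matrix $t(R_k-G_n)$ has norm at most one and rank at most $j$. Also,

$$\operatorname{Tr}t(R_k-G_k)=\operatorname{Tr}\Big(\hat\Sigma_k+\frac jN\Sigma\Big)G_k-\operatorname{Tr}\hat\Sigma_kR_k\le\frac jN\operatorname{Tr}\Sigma G_k\le\mathrm{df}(\kappa(t))\le n.$$

**One step.** At step $k\ge1$, let $G=(t+\hat\Sigma_{k-1}+\frac jN\Sigma)^{-1}$ and $y=\Sigma^{-1/2}x_k$. Write $\mathbb E_k$ and $\operatorname{Var}_k$ for averages over $x_k$ alone, and put

$$H=\frac{\Sigma^{1/2}G\Sigma^{1/2}}{N},\qquad h=\operatorname{Tr}H^2,\qquad h'=\operatorname{Tr}H^2(I+H)^{-1},$$

$$D=\theta+y^\top Hy,\qquad\bar D=\mathbb E_kD=\theta+\operatorname{Tr}H.$$

By (A), $\operatorname{Var}_kD\le\tau h$. Since $j\le N$, we also have

$$H\preceq j^{-1}\Sigma(\Sigma+t)^{-1}\qquad\text{for }j\ge1.\tag{A.3}$$

Define $\xi(K)=\operatorname{Tr}K(I+H)^{-1}-y^\top Ky/D$. Let $K_A=J^\top AJ$, with $J=\sqrt{t/N}\,G\Sigma^{1/2}$. Expressing $G_{k-1}$ and $G_k$ through $G$ by the Woodbury formula gives

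$$\varepsilon_k-\varepsilon_{k-1}=\xi(H^2),\qquad t\operatorname{Tr}A(G_k-G_{k-1})=\xi(K_A),\qquad\bar D-1=\varepsilon_{k-1}+h'.\tag{A.4}$$

Because $tG^2\preceq G$, we have $J^\top J\preceq H$. Therefore

$$\|K_A\|_F\le\|H\|,\qquad|\operatorname{Tr}K_A|\le\sqrt h,\qquad|y^\top K_Ay|\le D.\tag{A.5}$$

**Proof of (a).** Here $\theta\ge1/2$, so $D,\bar D\ge1/2$. Also $f_t^2\le n$. Let $k_*=n_1$ if $t<\lambda_1$ and $\mathcal G$ fails, and let $k_*=n$ otherwise.

For $k\le k_*$ we have $H\preceq\frac4n\Sigma(\Sigma+t)^{-1}$. If $t\ge\lambda_1$, this follows from $G\preceq1/t$. Otherwise it follows from (A.3) for $k\le n_1$, and from $\mathcal G$ for $k>n_1$. Hence

$$\|H\|\le4b_t/n,\qquad h\le16\,b_tf_t^2/n^2.$$

For symmetric $K$ independent of $x_k$, put

$$[K]=\|K\|_F+|\operatorname{Tr}K|\sqrt h,\qquad\eta=\frac{y^\top Ky}{D}-\frac{\operatorname{Tr}K}{\bar D}.$$

The variable $D\eta=(y^\top Ky-\operatorname{Tr}K)-(D-\bar D)\operatorname{Tr}K/\bar D$ has conditional mean zero. Thus $\mathbb E_k\eta^2\le C[K]^2$, and

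$$|\mathbb E_k\eta|=|\mathbb E_k\,\eta(D-\bar D)|/\bar D\le C[K]\sqrt h.$$

Since $\xi(K)=-\operatorname{Tr}KH(I+H)^{-1}+(\bar D-1)\operatorname{Tr}K/\bar D-\eta$, we conclude that

$$\operatorname{Var}_k\xi(K)\le C[K]^2,\qquad|\mathbb E_k\xi(K)|\le C[K]\sqrt h+2|\operatorname{Tr}K|\,|\varepsilon_{k-1}|.\tag{A.6}$$

For $K=H^2$ we have $[K]\le Cb_tf_t/n^2$ and $\operatorname{Tr}K\le C/n$. Summing the martingale and predictable parts separately gives

$$\|\varepsilon_{k\wedge k_*}\|_2\le\frac{Cb_tf_t}{n^{3/2}}+\frac Cn\sum_{i<k}\|\varepsilon_{i\wedge k_*}\|_2.$$

By Grönwall's inequality, $\|\varepsilon_{k\wedge k_*}\|_2\le Cb_tf_tn^{-3/2}$.

For $K=K_A$ we have $[K]\le Cb_t/n$ and $|\operatorname{Tr}K|\le4f_t/n$. By (A.6), the martingale part of $\sum_{k\le k_*}\xi(K_A)$ has $L^2$ norm at most $Cb_t/\sqrt n$. Its predictable part has $L^2$ norm at most $Cb_tf_t/n$.

By (A.2) and Lemma A.2, stopping costs at most $2ne^{-cn/2}\le C/n$ in $L^2$. This cost arises only when $t<\lambda_1$, and then $b_t,f_t^2\ge1/2$. This proves (a).

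**Proof of (b).** Now let $k_*$ be the first $k$ at which one of the following holds: $|\varepsilon_k|>1/2$; $k=n-1$; or $k=n_1$ and $\mathcal G$ fails.

For $1\le k\le k_*$ we have $\|H\|\le1/j\le1$, $\bar D\ge1/2$, and $\operatorname{Tr}H(I+H)^{-1}=1+\varepsilon_{k-1}-\theta\le3/2$. In particular $\operatorname{Tr}H\le3$.

On $\mathcal G$ we have $\hat\Sigma_{n_1}+t\succeq\frac t{4t_0}\Sigma$. Using this for $k>n_1$, and (A.3) for $k\le n_1$, gives $\|H\|\le4t_0/(tn)$. So, on every sample path,

$$h\le3\min\Big(\frac1j,\frac{4t_0}{tn}\Big),\qquad\sum_{k\le k_*}h\le CL_t.\tag{A.7}$$

The errors $\varepsilon_k$ can be amplified from step to step, but the rescaled errors $Z_k=(n-k)\varepsilon_k$ are not. To show this, put

$$\varrho=\frac{jh}{\bar D}\in[0,1],\qquad\eta=\frac{j\,y^\top H^2y}{D}-\varrho\in[-1,1].$$

By (A.4), $Z_k=j\varepsilon_{k-1}+jh'-\varrho-\eta$ and $\varrho=jh-\varrho(\varepsilon_{k-1}+h')$. Hence

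$$Z_k=\frac{j+\varrho}{j+1}Z_{k-1}+\big[\varrho h'-j(h-h')\big]-\eta.\tag{A.8}$$

The multiplier lies in $[0,1]$. The bracket lies in $[-h,h]$, because $0\le h-h'\le\operatorname{Tr}H^3\le h/j$.

The variable $D\eta=y^\top(jH-\varrho)Hy-\varrho\theta$ has conditional mean zero. Its conditional variance is at most $\tau h$, since $\|jH-\varrho\|\le1$. The identity $\bar D\eta=D\eta-\eta(D-\bar D)$ and the bound $|\eta|\le1$ give $\mathbb E_k\eta^2\le16\tau h$. Taking expectations in the same identity then gives $|\mathbb E_k\eta|\le8\tau h$.

Iterating (A.8) writes $Z_k$ as a weighted sum of the additive terms. The weights lie in $[0,1]$ and are nondecreasing in the step. Summation by parts therefore gives

$$Z^*:=\max_{k\le k_*}|Z_k|\le CL_t+2\max_{k\le k_*}\Big|\sum_{i\le k}(\eta_i-\mathbb E_i\eta_i)\Big|.$$

Doob's inequality and (A.7) yield $\|Z^*\|_2\le CL_t$. Furthermore,

$$\sum_{k\le k_*}\varepsilon_{k-1}^2\le\sum_{j\ge1}\min(1,Z^*/j)^2\le2Z^*.\tag{A.9}$$

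Next, let $\zeta=y^\top K_Ay/D$, so that $\zeta=y^\top K_Ay-\zeta(D-1)$. By (A.4), (A.5) and $h\le3$,

$$|\zeta|\le1,\qquad\mathbb E_k(y^\top K_Ay)^2\le Ch,\qquad\mathbb E_k(D-1)^2\le C(h+\varepsilon_{k-1}^2).$$

It follows first that $\mathbb E_k\zeta^2\le C(h+\varepsilon_{k-1}^2)$, and then by Cauchy–Schwarz that $|\mathbb E_k\zeta-\operatorname{Tr}K_A|\le C(h+\varepsilon_{k-1}^2)$. Since $|\operatorname{Tr}K_AH(I+H)^{-1}|\le h$, we obtain

$$\operatorname{Var}_k\xi(K_A)+|\mathbb E_k\xi(K_A)|\le C(h+\varepsilon_{k-1}^2).$$

Together with (A.7) and (A.9), this gives $\|\sum_{k\le k_*}\xi(K_A)\|_2\le CL_t$.

It remains to apply (A.2) at $k_*$. If $|\varepsilon_{k_*}|>1/2$, then $n-k_*\le2Z^*$. Taking the three reasons for stopping together, the cost is at most $5Z^*+2+2n\mathbf 1_{\mathcal G^c}$. Its $L^2$ norm is at most $CL_t$. ∎

### A.3 Integrating over the ridge parameter

To obtain a relative error, we compare $\mathrm{df}$ with $V_\star$.

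**Lemma A.4.** *If $t>0$, $t\ge\sigma^2$ and $\mathrm{df}(t)\le n$, then $V_\star\ge c\,t\,\mathrm{df}(t)^2/n$.*

*Proof.* We have

$$\ell_k-s_k^2\ge\sqrt{\ell_k}\,(\sqrt{\ell_k}-s_k)=\sqrt{\ell_k}\int\frac{\lambda_k}{\lambda_k+v}\cdot\frac{\kappa(v)-v}{\lambda_k+\kappa(v)}\,\nu(dv).$$

Restrict the integral to $v\in[2\ell_k,3\ell_k]$, which has $\nu$-mass at least $\sqrt{\ell_k}/(3\pi)$. The first factor is at least $\lambda_k/(4\ell_k)$. The second is at least $\frac12(1-v/\kappa)=\mathrm{df}(\kappa)/(2n)$. This is at least $1/4$ if $\kappa\ge2v$, and at least $\mathrm{df}(\ell_k)/(12n)$ otherwise. Hence

$$V_\star\ge c\sum_k\lambda_k\min\big(1,\mathrm{df}(\ell_k)/n\big).$$

Let $p=\#\{k:\lambda_k\ge t\}$. Then $p\le2n$ and $\mathrm{df}(t)\le p+\sum_{k>p}\lambda_k/t$.

If $\sum_{k>p}\lambda_k\ge t\,\mathrm{df}(t)/2$, keep the terms $k>p$. For these, $\mathrm{df}(\ell_k)\ge\mathrm{df}(2t)\ge\mathrm{df}(t)/2$, which gives the claim.

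Otherwise $p\ge\mathrm{df}(t)/2$, and we keep the terms $k\le p$. For these, $\ell_k\le2\lambda_k$ and so $\mathrm{df}(\ell_k)\ge k/3$. Their sum is at least $tp^2/(6n)$. ∎

*Proof of Proposition A.1.* Let $\|A\|_F\le1$. By (A.1), Minkowski's inequality and Lemma A.3,

$$\|\operatorname{Tr}A(S-S_\star)\|_2\le C\int_0^{t_0}\frac{L_t}{\sqrt t}\,dt+\frac C{\sqrt n}\int_0^\infty\frac{b_t}{\sqrt t}\,dt\le C\sqrt{t_0}+C\sqrt{\lambda_1/n}.$$

This proves the first bound.

For the second, the range $t<t_0$ contributes only if $t_0>\sigma^2$. In that case Lemma A.4 at $t_0$ bounds its contribution by $C\sqrt{t_0}\le C\sqrt{V_\star/n}$. For $t>\max(t_0,\sigma^2)$, the same lemma gives $f_t\le C(nV_\star/t)^{1/4}$. So this range contributes at most

$$\frac Cn(nV_\star)^{1/4}\int_0^\infty b_t\,t^{-3/4}\,dt\le\frac Cn(nV_\star\lambda_1)^{1/4}\le\frac Cn\big(\sqrt{nV_\star}+\sqrt{\lambda_1}\big).$$

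Taking the supremum over $A$ finishes the proof. ∎

## B From the square root to the overlaps

### B.1 Proof of Theorem 1(i) and (ii)

Rescale $x$ and $\sigma$ so that $T=1$. Put $\rho^2=z^\top\Sigma_\sigma z$ and $w_k=\mathbb E[z_k^2/\rho^2]$. Estimates involving $\omega$ are used only when $d\ge5$.

**The latent norm.** The numbers $\min(\ell_k,\ell_5)$ have sum at least $1/\omega$, and each is at most one fifth of that sum. After normalisation, they therefore form a convex combination of uniform distributions on five indices. Jensen's inequality gives

$$\mathbb E\rho^{-4}\le\omega^2\,\mathbb E(5/\chi_5^2)^2\le9\omega^2.$$

As $\rho^{-2}$ decreases with $z_k^2$, we have $w_k\le\mathbb E\rho^{-2}\le3\omega$. By Cauchy–Schwarz, $w_k\ge1/\mathbb E[z_k^2\rho^2]=1/(1+2\ell_k)$. Thus

$$\tfrac13\le w_k\le3\omega,\qquad1-q_\star=\sum_kw_k(\ell_k-s_k^2)\in\big[V_\star/3,\;3\omega V_\star\big].\tag{B.1}$$

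**The numerator.** Let $E=S-M$, $E'=S'-M$ and $\Gamma=\mathbb EE^2=\Sigma_\sigma-M^2\succeq0$. For $s\ge0$ we have $|s-\sqrt\ell|\le|s^2-\ell|/\sqrt\ell$. Applying this to the eigenvalues of $S$ gives

$$\Gamma_{kk}\le\mathbb E|(S-\sqrt{\ell_k})e_k|^2\le\frac{\mathbb E|(\hat\Sigma-\Sigma)e_k|^2}{\ell_k}\le\frac{\mathbb E\langle x,e_k\rangle^2|x|^2}{n\ell_k}\le\frac{1+\tau}{n}.$$

Put $B=SS'-M^2=ES'+ME'$. By independence,

$$\mathbb E\|B\|_F^2=\operatorname{Tr}\Gamma\Sigma_\sigma+\operatorname{Tr}\Gamma M^2\le2\operatorname{Tr}\Gamma\Sigma_\sigma\le C/n.$$

Let $0\preceq\Lambda\preceq I$ be deterministic. Apply Proposition A.1 to $E$ conditionally on $S'$, and then to $E'$. Since $\|M\|_F^2\le\mathbb E\|S'\|_F^2=1$, this gives $\mathbb E(\operatorname{Tr}\Lambda^2B)^2\le C/n$. Therefore

$$\mathbb E(z^\top\Lambda B\Lambda z)^2\le\mathbb E(\operatorname{Tr}\Lambda^2B)^2+2\,\mathbb E\|B\|_F^2\le C/n.\tag{B.2}$$

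Now write $\rho^{-4}=\int_0^\infty se^{-s\rho^2}ds$. Tilting the law of $z$ by $e^{-s\rho^2}$ replaces $z$ by $\Lambda z$, with $\Lambda=(I+2s\Sigma_\sigma)^{-1/2}$. Hence $\Delta_1=z^\top Bz/\rho^2$ satisfies

$$\mathbb E[\Delta_1\mid z]=0,\qquad\mathbb E\Delta_1^2\le\frac Cn\,\mathbb E\rho^{-4}\le\frac{C\omega^2}{n}.$$

**The denominator.** Given $z$, the variable $U=|Sz|/\rho$ has $\mathbb EU^2=1$ and $\operatorname{Var}U\le\mathbb E(U^2-1)^2\le\tau/n$. So $\Delta_2=1-|Sz||S'z|/\rho^2$ satisfies

$$\mathbb E[\Delta_2\mid z]=\operatorname{Var}(U\mid z)\in[0,\tau/n],\qquad\mathbb E[\Delta_2^2\mid z]=2\operatorname{Var}(U\mid z)\le2\tau/n.$$

**The cosine.** Let $\chi$ be the signed cosine between $Sz$ and $S'z$. Put $\bar\chi=|Mz|^2/\rho^2\in[0,1]$ and $q_M=\mathbb E\bar\chi$. Then $\chi-\bar\chi=\Delta_1+\chi\Delta_2$, and consequently

$$\mathbb E(\chi-\bar\chi)^2\le\frac{C\omega^2}{n},\qquad|\mathbb E\chi-q_M|=\big|\mathbb E\bar\chi\Delta_2+\mathbb E(\chi-\bar\chi)\Delta_2\big|\le\frac{C\omega}{n}.$$

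Since $\bar\chi\ge0$, the first bound gives $\mathbb E(q-q_M)^2\le C\omega^2/n$.

To restore the absolute value in the mean, note that

$$0\le|\chi|-\chi\le2|\chi-\bar\chi|\,\mathbf 1_{\chi<0},\qquad\mathbb P(\chi<0)\le1-\mathbb E\chi.$$

Cauchy–Schwarz then yields

$$-\frac{C\omega}{n}\le\mathbb Eq-q_M\le C\omega\sqrt{\frac{1-q_M}{n}}+\frac{C\omega^2}{n}.\tag{B.3}$$

Finally, $|Mz|$ and $|S_\star z|$ are both at most $\rho$. By Proposition A.1 and (B.1),

$$|q_M-q_\star|\le2\,\mathbb E\frac{|(M-S_\star)z|}{\rho}\le2\sqrt{3\omega}\,\|M-S_\star\|_F\le C\sqrt\omega\Big(\sqrt{\frac{1-q_\star}{n}}+\frac1n\Big).$$

In particular $1-q_M\le2(1-q_\star)+C\omega/n$. Combining these bounds with (B.3) and the bound on $\mathbb E(q-q_M)^2$ proves (ii).

**Arbitrary spectra.** Let

$$\Xi=|z^\top Bz|+\rho^2|\Delta_2|+2\rho\,|(M-S_\star)z|.$$

By (B.2) with $\Lambda=I$, the bound on $\Delta_2$ and Proposition A.1, we have $\mathbb E\Xi^2\le C/n$, with no dependence on $\omega$. Moreover,

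$$\Big|\,|\chi|-\frac{|S_\star z|^2}{\rho^2}\Big|\le\min(1,\Xi/\rho^2)\le(\Xi/\rho^2)^{1/3}.$$

Hölder's inequality gives $\mathbb E|q-q_\star|\le(\mathbb E\Xi^2)^{1/6}(\mathbb E\rho^{-4/5})^{5/6}$. By Jensen's inequality, $\mathbb E\rho^{-4/5}\le\mathbb E|z_1|^{-4/5}<\infty$. This proves (i). ∎

### B.2 Proof of Corollary 2

For fixed $t$, $\kappa(t)$ tends to the solution of $t/\kappa+1/(\gamma(1+\kappa))=1$. This is the Marchenko–Pastur equation, and its solution satisfies $1/(1+\kappa)=\mathbb E_\gamma[\lambda/(\lambda+t)]$. Since $\kappa(t)\ge t$, dominated convergence shows that the common value of $s_2,\dots,s_d$ tends to $\mathbb E_\gamma\sqrt{\lambda+\sigma^2}$.

If $b=0$, then $s_1^2\le\ell_1=o(d)$. If $b>0$, the inequalities $t\le\kappa\le t+\kappa/n+d/n$ give $\kappa(\lambda_1v)/\lambda_1\to v$. Substituting $t=\lambda_1v$ in (2) then shows that $s_1^2/d\to b$. In both cases the law of large numbers gives

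$$q_\star\to\mathbb E\,\frac{bg^2+(1+\sigma^2)q_{\rm MG}}{bg^2+1+\sigma^2}.$$

Now apply Theorem 1(i). ∎

### B.3 Proof of Corollary 3

Write $\lambda/(\lambda+\kappa)=\int_\kappa^\infty\lambda(\lambda+v)^{-2}dv$. The condition $\kappa(t)<v$ is equivalent to $t<v(1-\mathrm{df}(v)/n)$. Integrating over $t$ first in (2) gives

$$s_k=\frac2\pi\int_0^\infty\frac{\lambda_k\sqrt v}{(\lambda_k+v)^2}\sqrt{\big(1-\mathrm{df}(v)/n\big)_+}\,dv,$$

which is (4).

Differentiating $\int_0^\infty\frac{\sqrt v\,dv}{(v+p)(v+p')}=\frac\pi{\sqrt p+\sqrt{p'}}$ in $p'$ at $p'=1$ gives

$$\mathbb E\frac p{p+\Theta}=\frac p{(1+\sqrt p)^2}.$$

Put $\delta_k=\mathrm{df}(\lambda_k\Theta)/n$, and note that $\delta_k\ge k/(n(1+\Theta))$. Since $1-r_k\le\mathbb E\delta_k$,

$$\lambda_k(1-r_k^2)\le2\lambda_k\mathbb E\delta_k=\frac2n\sum_j\frac{\lambda_j\lambda_k}{(\sqrt{\lambda_j}+\sqrt{\lambda_k})^2}\le\frac2n\sum_j\min(\lambda_j,\lambda_k).\tag{B.4}$$

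Use this for $k\le n$, and the bound $\lambda_k$ for $k>n$. Summing gives $V_\star\le4T\mathcal R$.

In the other direction, Jensen's inequality gives

$$1-r_k^2\ge\mathbb E\min(1,\delta_k)\ge\min(1,k/n)\,\mathbb E\frac1{1+\Theta}=\frac14\min(1,k/n).$$

Thus $V_\star\ge T\mathcal R/4$. The claims follow from (B.1) and Theorem 1(i). ∎

### B.4 Proof of Theorem 1(iii)

Take Gaussian data with $\sigma=0$ and $\Sigma=\operatorname{diag}(bd,1,\dots,1)$, where $b\in[1,3/2]$. For large $d$ we have $\omega\le3$.

As $d\to\infty$ at fixed $n$, (4) gives $r_2=\dots=r_d\to0$, while (B.4) gives $1-r_1^2\le4/n$. So for $d$ large enough, Theorem 1(ii) yields

$$\mathbb Eq=\phi(b)+O(n^{-1/2}),\qquad\phi(b)=\mathbb E\frac{bg^2}{bg^2+1}.$$

The derivative of $\phi$ is bounded below by a positive constant on $[1,3/2]$. For a large absolute constant $L$ and $n\ge4L^2$, the values of $\mathbb Eq$ at $b=1+L/\sqrt n$ and at $b=1$ therefore differ by at least $n^{-1/2}$.

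Under $b=1$, the likelihood ratio of the $2n$ samples has second moment $(1-L^2/n)^{-n}\le e^{2L^2}$. Cauchy–Schwarz gives $\operatorname{Var}q\ge e^{-2L^2}/n$ at $b=1$. ∎

### B.5 Proof of Proposition 4

Let $X$ be the $d\times n$ data matrix and $v=X^\top Sz$. Multiplying $X$ on the right by an orthogonal matrix preserves its law and leaves $S$ unchanged. So $v$ is rotationally invariant, and

$$\mathbb E\max_\mu|v_\mu|\sim\sqrt{\frac{2\log n}{n}}\;\mathbb E|v|,\qquad\frac{|v|^2}{n}=|\hat\Sigma z|^2+\sigma^2z^\top\hat\Sigma z.$$

Fix $z$ and put $p=z^\top\Sigma z$. Regressing each $x_\mu$ on $\langle x_\mu,z\rangle$ gives

$$z^\top\hat\Sigma z=Yp,\qquad\hat\Sigma z=Y\Sigma z+\sqrt{Yp/n}\;x^\perp,$$

where $Y\sim\chi_n^2/n$ and $x^\perp\sim\mathsf N(0,\Sigma-\Sigma zz^\top\Sigma/p)$ are independent. The covariance of $x^\perp$ has norm at most $\lambda_1$, and its trace is within $\lambda_1$ of $\operatorname{Tr}\Sigma$. Since $\Phi=|\Sigma z|^2+\sigma^2p+p\operatorname{Tr}\Sigma/n$, expanding the square gives

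$$\mathbb E\Big[\,\big||v|^2/n-\Phi\big|\;\Big|\;z\Big]\le C\Phi\Big(n^{-1/2}+\sqrt{\lambda_1/\operatorname{Tr}\Sigma}\Big).$$

Thus $\mathbb E\max_\mu|v_\mu|\sim\sqrt{2\log n}\;\mathbb E\sqrt\Phi$.

It remains to normalise. We have $T/\ell_1\ge\operatorname{Tr}\Sigma/\lambda_1\gg\log n$. By Gaussian concentration, outside an event of probability $n^{-2}$, the quantities $Y$, $z^\top\Sigma_\sigma z/T$ and all $|x_\mu|^2/\operatorname{Tr}\Sigma$ are uniformly $1+o(1)$. The same then holds for $|Sz|^2/T$.

The exceptional event contributes at most $n^{-2}$ to $\mathbb Em$, and at most $C\sqrt{\mathbb E\Phi/n}$ to $\mathbb E\max_\mu|v_\mu|$. Both contributions are negligible, because $\mathbb E\sqrt\Phi\ge c\sqrt{\mathbb E\Phi}\ge c\operatorname{Tr}\Sigma/\sqrt n$ and $T/\operatorname{Tr}\Sigma$ is bounded. ∎

## C From the overlap to the Wasserstein distance

We use two published facts. For positive semidefinite $A,B$,

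$$W_2\big(\mathsf N(0,A^2),\mathsf N(0,B^2)\big)=\min_{O\text{ orthogonal}}\|A-OB\|_F,$$

and its square equals $\operatorname{Tr}A^2+\operatorname{Tr}B^2-2\operatorname{Tr}(BA^2B)^{1/2}$ [10]. For square matrices $X,Y$, the Araki–Yamagami inequality [9] states that

$$\|(X^\top X)^{1/2}-(Y^\top Y)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F.$$

*Proof of Theorem 5.* These facts give

$$\tfrac12\,\mathbb E\|S-\Sigma_\sigma^{1/2}\|_F^2\le T\mathcal W\le\mathbb E\|S-\Sigma_\sigma^{1/2}\|_F^2.$$

We have $T\bar q=\operatorname{Tr}M^2$. For the lower bound in (i), use

$$\mathbb E\|S-\Sigma_\sigma^{1/2}\|_F^2\ge\mathbb E\|S-M\|_F^2=T(1-\bar q).$$

For the upper bound, $M^2\preceq\Sigma_\sigma$ and operator monotonicity of the square root give $0\preceq M\preceq\Sigma_\sigma^{1/2}$. Hence

$$\mathbb E\|S-\Sigma_\sigma^{1/2}\|_F^2=2T-2\operatorname{Tr}M\Sigma_\sigma^{1/2}\le2T(1-\bar q).$$

**The constant 2 is optimal.** Take $x\sim\mathsf N(0,I)$ and $\sigma=0$. Then $M=\sqrt{\bar q}\,I$ and $\mathcal W=2(1-\sqrt{\bar q})$. Since $S$ has rank at most $n$, we have $\bar q\le n/d$. Now let $d\to\infty$.

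**The constant 1/2 is optimal.** Take $x=(\pm1,\pm\epsilon)$ with independent uniform signs, and $\sigma=0$. The diagonal of $\hat\Sigma$ is deterministic. Its off-diagonal entry is $\epsilon Y$, where $Y$ is an average of $n$ signs. Taylor expansion gives

$$W_2^2=\frac{\epsilon^2Y^2}{1+\epsilon^2}+O(Y^4),\qquad S=\Sigma^{1/2}+\frac{\epsilon Y}{1+\epsilon}\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(Y^2).$$

So $\mathcal W/(1-\bar q)\to(1+\epsilon)^2/(2(1+\epsilon^2))$ as $n\to\infty$. Now let $\epsilon\to0$.

**Part (ii).** Set $T=1$. Then $1-q_M=\sum_kw_k\Gamma_{kk}$ and $1-\bar q=\operatorname{Tr}\Gamma$. By (B.1) and part (i),

$$\mathcal W/6\le1-q_M\le6\omega\mathcal W.$$

The right side of (B.3) is at most $\frac12(1-q_M)+C\omega^2/n$. The two inequalities in (B.3) now give the claim. ∎

## D The power-law model

### D.1 Proof of Theorem 6

Up to rotation, (5) is a positive rank-one perturbation of $D_\alpha^2$. By interlacing,

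$$1\le\lambda_1\le1+\beta,\qquad k^{-a}\le\lambda_k\le(k-1)^{-a}\quad(k\ge2).$$

In particular $\lambda_k\asymp k^{-a}$, and $\omega$ is bounded for $d\ge5$.

**Cases (a) and (e).** For $a<1$ we have $\mathcal R\asymp\min(1,d/n)$, so Corollary 3 and (3) apply. For $a>2$ we have $\mathcal R=O(1/n)$, and Corollary 3 and Theorem 1(ii) apply.

**Case (b).** Here $T=\log d+O(1)$ and $\sum_k\lambda_k^2=O(1)$. With $\rho^2=z^\top\Sigma z$, this gives

$$\Big|q_\star-\frac1T\sum_k\lambda_kr_k^2\Big|\le\mathbb E|1-\rho^2/T|=O(1/\log d).$$

We split the modes into three ranges.

- For $k\le n/\log d$, (B.4) gives $\lambda_k(1-r_k^2)\le2T/n$. These terms sum to $O(1)$.
- The modes $n/\log d<k\le n$ have total variance $O(\log\log d)$.
- For $k>n$, we have $r_k\le\mathbb P(1+\Theta>k/n)\le C\sqrt{n/k}$. So $\sum_{k>n}\lambda_kr_k^2=O(1)$.

Hence $\sum_k\lambda_kr_k^2=\log\min(n,d)+O(\log\log d)$. Theorem 1(ii) completes the proof.

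**A reduction for $a>1$.** Now $T\asymp1$ and $\mathcal J\asymp1$. Gaussian integration by parts gives

$$\mathbb E[z_k^2/\rho^2]=\mathcal J-2\lambda_k\mathbb E[z_k^2/\rho^4]=\mathcal J+O(\lambda_k),$$

since $\mathbb E[z_k^2/\rho^4]\le\mathbb E\rho^{-4}\le C$. Together with (B.4), this yields

$$1-q_\star=\mathcal JV_\star+O(1/n),\qquad1-r_k^2\le C\min(1,k/n).\tag{D.1}$$

By (3), it remains to find the asymptotics of $V_\star$.

**Case (c).** Fix $v,s>0$ and let $k=\lceil vn\rceil$. Since $d/n\to\infty$, a Riemann sum gives

$$\frac{\mathrm{df}(\lambda_ks)}{n}\to v\int_0^\infty\frac{dp}{1+sp^a}=\frac{\pi/a}{\sin(\pi/a)}\,v\,s^{-1/a}.$$

Thus $r_k\to r(v)$ by (4). By (D.1), $n^a\lambda_k(1-r_k^2)\le Cv^{-a}\min(1,v)$, which is integrable in $v$ for $1<a<2$. Dominated convergence gives $n^{a-1}V_\star\to c_a\in(0,\infty)$.

**Case (d).** We have $\mathrm{df}(s)\le Cs^{-1/2}$ and $\mathbb E\Theta^{-1}=1$, so $\mathbb E\delta_k^2\le Ck^2/n^2$. Also, $\sqrt{(1-\delta)_+}=1-\delta/2+O(\delta^2)$ uniformly in $\delta\ge0$. Hence

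$$1-r_k^2=\mathbb E\delta_k+O(k^2/n^2)\qquad(k\le n).$$

The modes $k>n$ contribute $O(1/n)$ to $V_\star$. The identity in (B.4) and $\lambda_j^{-1/2}=j+O(1)$ now give

$$V_\star=\frac1n\sum_{k\le n}\sum_{j\le d}\frac1{(j+k)^2}+O(1/n)=\frac{\log n+O(1)}{n}.\qquad∎$$

### D.2 Proof of Proposition 7

Multiplying the samples by $D_\alpha^{-1}F$ reduces their covariance to $I+\beta uu^\top$. Let $\mathbb P$ be the joint law of $u$ and the $2n$ samples. Let $\mathbb P_0$ be the law under which $u$ is uniform and the samples are independent of $u$ and standard Gaussian. Then

$$D_{\rm KL}(\mathbb P\,\|\,\mathbb P_0)=n\big(\beta-\log(1+\beta)\big)\le n\beta.$$

Under $\mathbb P_0$, the even moments of $\sqrt d\,\langle u,\hat u\rangle$ are at most those of a standard Gaussian. Therefore $\mathbb E_0\exp(d\langle u,\hat u\rangle^2/4)\le\sqrt2$. The Donsker–Varadhan inequality gives

$$\frac d4\,\mathbb E\langle u,\hat u\rangle^2\le n\beta+\frac12\log2,$$

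which implies the claim. ∎
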